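# Two-Sided Log Determinant Bounds and Approximate Sparse Maximum Likelihood for Binary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee, El Ghaoui and d'Aspremont fit a sparse model to binary data by adding 1/3 to the sample variances and solving a Gaussian problem. We ask how much of the true binary likelihood their estimate attains. Measure the penalized log likelihood by its excess over that of the uniform distribution. We prove that, for every data set, dimension and penalty, the estimate attains at least one quarter of the value of the best unfrustrated model, that is, the best model that becomes attractive after some variables change sign. The constant cannot exceed 3/4, and no positive constant survives if a single frustrating edge is allowed. The main tool is that the log determinant relaxation reverses direction when the 1/3 is removed: every unfrustrated model with covariance $\Sigma$ has entropy at least $\frac12\log\det(4\Sigma)$, at every coupling strength. This gives a convex lower bound on the log partition function, and a rigorous Gaussian correction to the mean field bound.

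## 1. Introduction

The likelihood of a binary graphical model contains a partition function that is usually too expensive to evaluate. Banerjee, El Ghaoui and d'Aspremont (2008) replace it by the log determinant relaxation of Wainwright and Jordan (2006). Their approximate sparse maximum likelihood (ASML) problem is then a Gaussian problem in which each variance has been increased by 1/3. In this paper we substitute the resulting estimate back into the exact binary objective and ask how well it does.

Earlier work on this estimate addresses other questions. Kolar and Xing (2008) study convergence to the population solution of the relaxed problem, which in general is not the true parameter. Viallon et al. (2010) compare several Gaussian approximations by simulation. They find that the Gaussian deviance is closer to the binary one when the 1/3 is omitted, and call for a theoretical study. For the partition function itself, El Ghaoui and Gueye (2008) give an upper bound that is accurate near homogeneous models. Li and Risteski (2016) obtain multiplicative guarantees for a relaxation that replaces the entropy by a constant, and remark that the log determinant comes with no worst-case guarantee. We know of no earlier guarantee on the fraction of the likelihood gain attained by ASML.

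Such a guarantee must limit how well any competing model can fit, and so it requires a lower bound on the partition function. The standard lower bounds are the mean field bound and, for attractive models, the Bethe bound (Sudderth et al., 2007; Ruozzi, 2012). Neither has the form of a log determinant of the covariance. The Gaussian expression that we need is familiar as an approximation. It is the free energy of the spherical model (Berlin and Kac, 1952) with one constraint per site, and the unmagnetized case of the adaptive TAP free energy (Opper and Winther, 2001). We prove that it is a lower bound for every attractive model on every finite graph. We have not found this inequality in the literature.

Our proof eliminates one variable at a time, following the pattern of Gurvits's (2008) proof of the van der Waerden bound for permanents. The Lee–Yang theorem takes the place of real stability. A second difficulty is that the ASML solution need not be the moment matrix of any binary distribution. We handle this by treating the strongly dependent variables separately.

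Section 2 sets up the problem. Section 3 presents the lower bound and compares it with the known ones. Section 4 gives the likelihood guarantee, a version for unseen data, and examples that limit both. Proofs are in the appendices.

## 2. Problem Formulation

### 2.1 Problem setup.

Consider $p$ variables $x_1,\dots,x_p\in\{-1,1\}$, and put $x_0=1$. We store the parameters in a symmetric matrix $\theta$, indexed by $0,\dots,p$, with zero diagonal. The entries $\theta_{0k}$ are the fields. With $\langle\theta,V\rangle:=\sum_{i<j}\theta_{ij}V_{ij}$, the model is
$$P_\theta(x)=\exp\{\langle\theta,xx^T\rangle-A(\theta)\}.$$
It is convenient to use the normalized log partition function
$$a(\theta):=A(\theta)-p\log2=\log \mathbf E\exp\langle\theta,xx^T\rangle .\tag{1}$$
By sign symmetry, the expectation may be taken over $p+1$ independent fair signs, including $x_0$.

The symbols $\ge$ and $|\cdot|$ are applied to matrices entrywise. The model is *attractive* if $\theta\ge0$. It is *unfrustrated* if there are signs $s_0,\dots,s_p$ with $s_is_j\theta_{ij}\ge0$ for all $i,j$. Examples without fields include all forests, and all models with two blocs that attract internally and repel each other. Expanding the exponential in (1) shows that the *frustration*
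$$f(\theta):=A(|\theta|)-A(\theta)$$
is nonnegative. It is zero for unfrustrated models.

Let $z^{(1)},\dots,z^{(n)}\in\{-1,1\}^p$ be any data, with empirical mean $\bar\mu$ and empirical covariance $S$. Let $M$ be the empirical second moment matrix of the vector $(1,z)$. For a penalty $\lambda\ge0$, define the *gain*
$$g(\theta):=\langle\theta,M\rangle-a(\theta)-\lambda\|\theta\|_1,\qquad \|\theta\|_1:=\sum_{1\le i<j\le p}|\theta_{ij}|.\tag{2}$$
This is the penalized average log likelihood of $P_\theta$ minus that of the uniform distribution. Exact sparse maximum likelihood maximizes $g$. For *balanced* data, meaning $\bar\mu=0$, the uniform distribution is the best model with no edges.

### 2.2 The relaxation and the estimate.

Wainwright and Jordan (2006) show that every binary vector with covariance $\Sigma$ has entropy
$$H\le\tfrac12\log\det\Big(\tfrac{\pi e}{2}\big(\Sigma+\tfrac13I\big)\Big).\tag{3}$$
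Using this bound, Banerjee et al. (2008, Section 5) arrive at the problem
$$\hat\Gamma:=\arg\max\{\log\det\Gamma:\ \Gamma\succ0,\ \ \Gamma_{kk}=S_{kk}+\tfrac13,\ \ |\Gamma_{kj}-S_{kj}|\le\lambda\ \ (k\ne j)\}.\tag{4}$$
The ASML estimate is
$$\hat\theta_{kj}=-(\hat\Gamma^{-1})_{kj},\qquad \hat\theta_{0k}=(\hat\Gamma^{-1}\bar\mu)_k .\tag{5}$$
Their statement prints $\bar\mu_k$ for the field. Inverting the block matrix in their proof gives (5), and the two agree for balanced data. We record the optimal value of (4) as
$$G:=-\tfrac12\log\det\big(\tfrac34\hat\Gamma\big)\ \ge 0.\tag{6}$$

## 3. A Log Determinant Lower Bound

### 3.1 Statement and consequences.

A *correlation matrix* is a positive definite matrix with unit diagonal. Define
$$L(\theta):=\max\{\langle\theta,V\rangle+\tfrac12\log\det V:\ V\text{ a correlation matrix}\}.\tag{7}$$
This is a convex function of $\theta$, computed by a determinant maximization problem. Up to an additive constant, it is the relaxation behind (4) with the 1/3 deleted.

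**Theorem 1.** *For every unfrustrated model, $a(\theta)\ge L(\theta)$.*

Equality holds at $\theta=0$. The hypothesis is needed: for a triangle with all couplings equal to $-t$, we have $a\sim t$ and $L\sim 3t/2$ as $t\to\infty$.

**Corollary 2.** *Let $\theta$ be unfrustrated.*

*(a) The entropy $H$ and covariance $\Sigma$ of $P_\theta$ satisfy*
$$H\ge\tfrac12\log\det(4\Sigma).$$

*(b) For any data, $g(\theta)\le-\frac12\log\det\Gamma$ whenever $\Gamma\succ0$, $\Gamma_{kk}=S_{kk}$ and $|\Gamma_{kj}-S_{kj}|\le\lambda$.*

Part (a) is a converse to (3), in which $\pi e/2\approx4.27$. The constant 4 is optimal, by the uniform distribution. Part (b) bears on the experiments of Viallon et al. (2010). For balanced data, the binary likelihood ratio statistic for independence against unfrustrated alternatives never exceeds the Gaussian statistic $-n\log\det S$.

### 3.2 Accuracy and comparison with other bounds.

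For $m\in(-1,1)^p$, let $H(m)$ be the entropy of the product distribution with mean $m$. The mean field lower bound on $A(\theta)$ is
$$A_{\rm MF}(m):=H(m)+\sum_k\theta_{0k}m_k+\sum_{1\le i<j}\theta_{ij}m_im_j .$$

**Theorem 3.** *Let $\theta\ge0$.*

*(a) If $I-\theta\succ0$ and $K:=(I-\theta)^{-1}$, then*
$$\tfrac12\log\det K-\tfrac14\sum_i(K_{ii}-1)^2\ \le\ L(\theta)\ \le\ a(\theta)\ \le\ \tfrac12\log\det K .$$

*(b) Let $m\in[0,1)^p$ solve the mean field equations $m_k=\tanh(\theta_{0k}+\sum_{j\ge1}\theta_{kj}m_j)$. Let $\theta^m$ have no fields and couplings $\theta_{ij}\sqrt{(1-m_i^2)(1-m_j^2)}$. Then*
$$A(\theta)\ge A_{\rm MF}(m)+L(\theta^m).$$

The last inequality in (a) is classical. The term $\frac14\sum_i(K_{ii}-1)^2$ also appears in an asymptotic expansion of Bhowal and Mukherjee (2026).

As an example, take the complete graph with couplings $\beta/p$, where $0<\beta<1$, and no fields. Then $a(\theta)\to\sum_{k\ge2}\beta^k/(2k)$ as $p\to\infty$. The mean field bound captures none of this series, and the Bethe bound captures only its first term. The error of $L$ is $O(1/p)$. On trees the Bethe bound is exact, so neither it nor $L$ dominates the other. Part (b) strictly improves the mean field bound whenever some coupling is nonzero.

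## 4. Likelihood of the Approximate Estimate

### 4.1 A guarantee for arbitrary data.

**Theorem 4.** *For every data set, every $\lambda\ge0$ and every $\theta$,*
$$g(\hat\theta)\ \ge\ \tfrac{15}{16}\,G\ \ge\ \tfrac14\big(g(\theta)-f(\theta)\big).\tag{8}$$
*In particular, $g(\hat\theta)\ge\frac14g(\theta)$ for every unfrustrated $\theta$.*

There is no assumption on the sample size, the sparsity or the coupling strength. The signs that make the competitor attractive need not be known.

The proof applies to the moments of any distribution, and so determines the entropy deficit of an unfrustrated model up to a universal factor.

**Corollary 5.** *Let an unfrustrated model have entropy $H$ and covariance $\Sigma$, and put $G=-\frac12\log\det\frac{I+3\Sigma}{4}$. Then*
$$\tfrac{15}{16}\,G\ \le\ p\log2-H\ \le\ \tfrac{15}{4}\,G .$$

### 4.2 Choice of penalty parameter.

A penalty of the usual order transfers the guarantee to unseen data. For a distribution $P$, write $g_P(\theta):=\mathbf E_P\log P_\theta+p\log2$.

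**Corollary 6.** *Draw $n$ independent samples from any distribution $P$, and balance them by appending their negatives. Take $\lambda=\sqrt{2\log(p^2/\alpha)/n}$ with $\alpha\in(0,1)$. With probability at least $1-\alpha$, every unfrustrated $\theta$ without fields satisfies*
$$g_P(\hat\theta)\ge\tfrac14g_P(\theta)-\tfrac12\lambda\|\theta\|_1 .$$

### 4.3 Limits of the guarantee.

**Theorem 7.** *(a) For each $\lambda\in[0,1)$ and $\eta>0$, there are balanced data and an attractive $\theta$ with $g(\hat\theta)<(\frac34+\eta)\,g(\theta)$.*

*(b) For each rational $\lambda\in(0,\frac19)$, there are balanced data and a model $\theta$, unfrustrated after the deletion of one edge, with $g(\hat\theta)<55\lambda\, g(\theta)$.*

The best constant in Theorem 4 therefore lies between 1/4 and 3/4, and we do not determine it. By (b), the frustration term cannot be dropped at the price of a smaller constant.

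For unbalanced data, the uniform baseline cannot be replaced by the best product distribution. Already for $p=1$, the field in (5) is $\bar\mu/(\frac43-\bar\mu^2)$, whereas the optimal field is $\operatorname{artanh}\bar\mu$.

## References

O. Banerjee, L. El Ghaoui, and A. d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *J. Mach. Learn. Res.*, 9:485–516, 2008.

T. H. Berlin and M. Kac. The spherical model of a ferromagnet. *Phys. Rev.*, 86:821–835, 1952.

S. Bhowal and S. Mukherjee. Higher-order fluctuations of the log-partition function for Ising models on inhomogeneous random graphs. arXiv:2610.01298, 2026.

L. El Ghaoui and A. Gueye. A convex upper bound on the log-partition function for binary graphical models. *NIPS*, 2008.

L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.*, 15:R66, 2008.

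M. Kolar and E. P. Xing. Improved estimation of high-dimensional Ising models. arXiv:0811.1239, 2008.

S. Lauritzen, C. Uhler, and P. Zwiernik. Maximum likelihood estimation in Gaussian models under total positivity. *Ann. Statist.*, 47:1835–1863, 2019.

Y. Le Jan. *Markov Paths, Loops and Fields*. Springer, 2011.

T. D. Lee and C. N. Yang. Statistical theory of equations of state and phase transitions. II. *Phys. Rev.*, 87:410–419, 1952.

Y. Li and A. Risteski. Approximate maximum entropy principles via Goemans–Williamson with applications to provable variational methods. arXiv:1607.03360, 2016.

C. M. Newman. Zeros of the partition function for generalized Ising systems. *Comm. Pure Appl. Math.*, 27:143–159, 1974.

M. Opper and O. Winther. Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling. *Phys. Rev. E*, 64:056131, 2001.

N. Ruozzi. The Bethe partition function of log-supermodular graphical models. *NIPS*, 2012.

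M. Slawski and M. Hein. Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. *Linear Algebra Appl.*, 473:145–179, 2015.

E. B. Sudderth, M. J. Wainwright, and A. S. Willsky. Loop series and Bethe variational bounds in attractive graphical models. *NIPS*, 2007.

V. Viallon, O. Banerjee, G. Rey, E. Jougla, and J. Coste. An empirical comparative study of approximate methods for binary graphical models. arXiv:1004.2287, 2010.

M. J. Wainwright and M. I. Jordan. Log-determinant relaxation for approximate inference in discrete Markov random fields. *IEEE Trans. Signal Process.*, 54:2099–2109, 2006.

## Appendix A. Proof of the lower bounds

### A.1 Preliminaries

The last expression in (1) defines $a(\theta)$ on any finite index set. For a symmetric matrix $T$ with unit diagonal, let
$$\Phi(T):=\sup_{\theta\ge0}\{\langle\theta,T\rangle-a(\theta)\}.$$
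This function is nondecreasing in each off-diagonal entry. It is zero on index sets of size at most one.

We use the following form of the Lee–Yang theorem (Lee and Yang, 1952; Newman, 1974): *if $\theta\ge0$, $h\ge0$, and $x$ is a vector of independent fair signs, then every zero of $z\mapsto\mathbf E\exp(\langle\theta,xx^T\rangle+z\,h^Tx)$ is purely imaginary.*

**Lemma 8.** *Let $T=\begin{pmatrix}T'&\tau\\ \tau^T&1\end{pmatrix}$ be symmetric with unit diagonal, and let $\rho\in[0,1)$. Suppose that every $h\ge0$ satisfies $h^TT'h\ge0$ and $h^T\tau\le\rho\sqrt{h^TT'h}$. Then*
$$\Phi(T)\le\Phi(T')-\tfrac12\log(1-\rho^2).$$

**Proof.** Fix $\theta=\begin{pmatrix}\theta'&h\\h^T&0\end{pmatrix}\ge0$. Let $\mathbf E'$ denote expectation under the sign-symmetric distribution proportional to $\exp\langle\theta',xx^T\rangle$. Put $Y=h^Tx$ and $F(t)=\mathbf E'\cosh(\sqrt t\,Y)$. Averaging over the last variable gives
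$$a(\theta)=a(\theta')+\log F(1).\tag{9}$$

The function $F$ is entire of order at most $1/2$, with $F(0)=1$. By the Lee–Yang theorem its zeros are real and negative. Hadamard factorization gives $F(t)=\prod_k(1+t/t_k)$ with $t_k>0$. Hence $\log F$ is concave and nondecreasing on $[0,\infty)$, and
$$F(t)\le F(1)e^{c(t-1)}\quad(t\ge0),\qquad c:=(\log F)'(1)\ge0 .$$
Let $v=1/(1+2c)$, so that $1-2cv=v$. For a standard normal variable $\xi$,
$$\mathbf E'e^{vY^2/2}=\mathbf E\,F(v\xi^2)\le F(1)e^{-c}(1-2cv)^{-1/2}=F(1)e^{-c}v^{-1/2}.\tag{10}$$

Define $\theta''_{ij}=\theta'_{ij}+vh_ih_j$ for $i\ne j$. This model is again attractive, and
$$a(\theta'')+\tfrac v2\|h\|_2^2=a(\theta')+\log\mathbf E'e^{vY^2/2}.$$
Combining this with (9), (10) and $c=\frac12(1/v-1)$, we obtain
$$a(\theta)\ge a(\theta'')+\tfrac v2\|h\|_2^2+\tfrac12\big(\tfrac1v-1+\log v\big).$$

Let $s=h^TT'h$. Since $T'$ has unit diagonal,
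$$\langle\theta,T\rangle=\langle\theta'',T'\rangle-\tfrac v2(s-\|h\|_2^2)+h^T\tau .$$
Subtract the last two displays, and use $h^T\tau-vs/2\le\rho\sqrt s-vs/2\le\rho^2/(2v)$. This gives
$$\langle\theta,T\rangle-a(\theta)\le\Phi(T')-\tfrac12\Big(\frac{1-\rho^2}{v}-1+\log v\Big)\le\Phi(T')-\tfrac12\log(1-\rho^2),$$
where the last step is $u-1\ge\log u$. ∎

### A.2 Proof of the log determinant bound

**Proof of Theorem 1.** Both $a$ and $L$ are invariant under sign changes of the variables, so assume $\theta\ge0$. Partition a correlation matrix $V$ as in Lemma 8, with blocks $V'$ and $\tau$. By Cauchy–Schwarz, the hypothesis of the lemma holds with $\rho^2=\tau^T(V')^{-1}\tau$. Moreover $\det V=(1-\rho^2)\det V'$, so $\rho<1$. Induction on the dimension gives $\Phi(V)\le-\frac12\log\det V$. Thus $a(\theta)\ge\langle\theta,V\rangle+\frac12\log\det V$ for every $V$. ∎

**Proof of Corollary 2.** For (a), let $V=\mathbf E_{P_\theta}xx^T$, including the index 0. Then $\det V=\det\Sigma>0$ and $H=p\log2+a(\theta)-\langle\theta,V\rangle$, so Theorem 1 applies.

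For (b), the matrix $V=\begin{pmatrix}1&\bar\mu^T\\ \bar\mu&\Gamma+\bar\mu\bar\mu^T\end{pmatrix}$ is a correlation matrix with $\det V=\det\Gamma$. It satisfies $\langle\theta,M\rangle-\lambda\|\theta\|_1\le\langle\theta,V\rangle$, and Theorem 1 applies again. ∎

**Proof of Theorem 3.** For $\theta\ge0$, the power series of $\exp\langle\theta,xx^T\rangle$ has nonnegative coefficients. Its expectation therefore cannot decrease if the fair signs are replaced by independent variables whose moments are all at least as large.

(a) Replacing the signs by standard normal variables gives $a(\theta)\le\frac12\log\det K$.

By Perron–Frobenius, $\theta$ has spectral radius less than one, so $K=\sum_{k\ge0}\theta^k\ge I$ entrywise. Also $\sum_j\theta_{ij}K_{ij}=K_{ii}-1$. Take $V_{ij}=K_{ij}/\sqrt{K_{ii}K_{jj}}$ in (7). From $(K_{ii}K_{jj})^{-1/2}\ge1-\frac12\log K_{ii}-\frac12\log K_{jj}$ we get
$$\langle\theta,V\rangle\ge\tfrac12\sum_i(K_{ii}-1)(1-\log K_{ii}).$$
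Hence
$$L(\theta)\ge\tfrac12\log\det K-\tfrac12\sum_i\big(K_{ii}\log K_{ii}-K_{ii}+1\big).$$
Finally, $u\log u-u+1\le\frac12(u-1)^2$ for $u\ge1$.

(b) Let $\mathbf E_m$ denote expectation under the product distribution with mean $m$, and put $y_k=(m_k-x_k)/\sqrt{1-m_k^2}$. Expanding the exponent of $P_\theta$ about $m$ and using the mean field equations gives
$$A(\theta)=A_{\rm MF}(m)+\log\mathbf E_m\exp\sum_{1\le i<j}\theta^m_{ij}y_iy_j .$$
We have $\mathbf E_my_k=0$ and $y_k^2=1+c_ky_k$, where $c_k=2m_k/\sqrt{1-m_k^2}\ge0$. By induction, the odd moments of $y_k$ are nonnegative and its even moments are at least one. The last term is therefore at least $a(\theta^m)\ge L(\theta^m)$. ∎

## Appendix B. Proof of the likelihood guarantee

Normalizing the solution of (4) to unit diagonal shrinks its moments by a factor of 3/4. To bound the competitors we must therefore control $\Phi$ at 4/3 times a correlation matrix, which may be indefinite.

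### B.1 Two determinant inequalities

Call a correlation matrix an *inverse M-matrix* if its inverse $X$ has nonpositive off-diagonal entries. Principal submatrices inherit this property, because deleting an index $k$ replaces $X_{ij}$ by $X_{ij}-X_{ik}X_{kj}/X_{kk}$.

For such a matrix write $X=D^{1/2}(I-Q)D^{1/2}$, where $D$ is the diagonal of $X$. Then $Q\ge0$ has zero diagonal and, by Perron–Frobenius, spectral radius less than one. We use the standard expansion in closed walks (see Le Jan, 2011):
$$-\log\det(I-Q)=\sum_{k\ge1}\frac{\operatorname{trace}Q^k}{k}.\tag{11}$$
The maximization in the next proof is the dual of Gaussian maximum likelihood under total positivity (Slawski and Hein, 2015; Lauritzen et al., 2019).

**Lemma 9.** *For every correlation matrix $V$ there is an inverse M-matrix $U\ge|V|$ with $\det U\ge\det V$.*

**Proof.** Let $U$ maximize the determinant among correlation matrices with $U\ge|V|$. A matrix with constant off-diagonal entries close to one is feasible, so a maximizer exists by compactness. Let $X=U^{-1}$. Optimality gives $X_{ij}\le0$ for $i\ne j$, and $X_{ij}=0$ unless $U_{ij}=|V_{ij}|$.

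Form $\tilde X$ from $X$ by changing the sign of each entry at which $V_{ij}<0$. Then $\tilde X=D^{1/2}(I-\tilde Q)D^{1/2}$ with $|\tilde Q|=Q$. So $\tilde X\succ0$, and (11) gives $\det\tilde X\ge\det X$. Furthermore, $\operatorname{trace}(\tilde XV)=\operatorname{trace}(XU)$, which is the dimension. The arithmetic–geometric mean inequality gives $\det(\tilde XV)\le1$. Hence $\det V\le1/\det X=\det U$. ∎

**Lemma 10.** *An inverse M-matrix $U$ with inverse $X$ satisfies $-\log\det U\ge\frac12\sum_i\log X_{ii}$.*

**Proof.** Let $K=(I-Q)^{-1}=D^{1/2}UD^{1/2}$, so that $K_{ii}=X_{ii}$. By (11), $\log\det K$ is a sum of nonnegative weights of closed walks. Cramer's rule gives $K_{ii}=\det(I-Q_{\backslash i\backslash i})/\det(I-Q)$. Thus $\log K_{ii}$ is the total weight of the walks that visit $i$.

Since $Q$ has zero diagonal, every walk of positive weight visits at least two indices. Therefore
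$$\sum_i\log X_{ii}\ge2\log\det K=2\log\det U+2\sum_i\log X_{ii},$$
which is the claim. ∎

### B.2 Bound on the competing models

**Lemma 11.** *Let $V$ be a correlation matrix, and let $T_{ij}=\min\{1,\frac43|V_{ij}|\}$. Then*
$$\Phi(T)\le\tfrac{15}{4}\cdot\big(-\tfrac12\log\det V\big).$$

**Proof.** By Lemma 9 and the monotonicity of $\Phi$, we may assume that $V\ge0$ is an inverse M-matrix. For an index set $B$ and $i\in B$, define the squared multiple correlation
$$r(i,B):=1-\frac{\det V_B}{\det V_{B\setminus i}}=1-\frac1{(V_B^{-1})_{ii}},$$
where $V_B$ is the principal submatrix and $\det V_\emptyset=1$. Set
$$r_0=\frac{135}{256},\qquad \kappa=\frac{\log16}{\log(256/121)}<\frac{15}4 .$$

Start with $B$ equal to the full index set. As long as some $i\in B$ has $r(i,B)\le r_0$, delete one such index. Let $r_1,r_2,\dots$ be the values at the deletions, and let $C$ be the final set, which may be empty. Then
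$$-\log\det V=-\log\det V_C-\sum_k\log(1-r_k).\tag{12}$$

Define a symmetric matrix $W\ge T$ with unit diagonal and off-diagonal entries
$$W_{ij}=\begin{cases}1,& i,j\in C,\\ \frac43\max_{l\in C}V_{il},& i\notin C,\ j\in C,\\ \frac43V_{ij},& i,j\notin C.\end{cases}$$

*The deleted indices.* Consider the deletion of $i$ from $B$. Put $B'=B\setminus i$, and let $h\ge0$ be indexed by $B'$. Form $\tilde h$ by moving all the mass of $h$ on $C$ to an index $l\in C$ that maximizes $V_{il}$. If $C$ is empty, let $\tilde h=h$.

We have $\tilde h^TV_{B'}\tilde h\le h^TW_{B'}h$. Indeed, the $C\times C$ block contributes $(\sum_{j\in C}h_j)^2$ to both sides, and the other blocks compare by the definition of $W$. By Cauchy–Schwarz,
$$\sum_jh_jW_{ij}=\tfrac43\sum_j\tilde h_jV_{ij}\le\tfrac43\sqrt{r(i,B)}\,\sqrt{h^TW_{B'}h}.$$
Lemma 8 thus applies to $W_B$ with $\rho^2=\frac{16}9r(i,B)\le\frac{15}{16}$.

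On $C$, keeping only the all-ones configuration in (1) shows that $\Phi(W_C)\le|C|\log2$. Consequently
$$\Phi(T)\le\Phi(W)\le|C|\log2-\tfrac12\sum_k\log\big(1-\tfrac{16}9r_k\big).\tag{13}$$
The convex function $(1-r)^\kappa$ agrees with $1-\frac{16}9r$ at $r=0$ and at $r=r_0$. It therefore lies below that line on $[0,r_0]$, which gives
$$-\log\big(1-\tfrac{16}9r_k\big)\le-\kappa\log(1-r_k).\tag{14}$$

*The remaining indices.* Every $i\in C$ has $(V_C^{-1})_{ii}>256/121$. By Lemma 10,
$$-\tfrac\kappa2\log\det V_C\ge\tfrac\kappa4|C|\log\tfrac{256}{121}=|C|\log2.\tag{15}$$
Combining (12)–(15) gives $\Phi(T)\le-\frac\kappa2\log\det V$. ∎

### B.3 Bound on the estimate

**Lemma 12.** $g(\hat\theta)\ge\frac{15}{16}G$.

**Proof.** Let $X=\hat\Gamma^{-1}$. By (5),
$$P_{\hat\theta}(x)=Z^{-1}\exp\{-\tfrac12(x-\bar\mu)^TX(x-\bar\mu)\},\qquad x\in\{-1,1\}^p,$$
for a normalizing constant $Z$. Optimality in (4) gives $X_{kj}(\hat\Gamma_{kj}-S_{kj})=\lambda|X_{kj}|$ for $k\ne j$. Hence
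$$p=\operatorname{trace}(X\hat\Gamma)=\operatorname{trace}(XS)+\tfrac13\operatorname{trace}X+2\lambda\|\hat\theta\|_1,$$
and therefore
$$g(\hat\theta)=p\log2-\tfrac p2+\tfrac16\operatorname{trace}X-\log Z.\tag{16}$$

Factor $X=R^T\operatorname{diag}(b)R$ with $R$ unit lower triangular. The numbers $1/b_k$ are the Cholesky pivots of $\hat\Gamma$, so $1/b_k\le\hat\Gamma_{kk}\le\frac43$. Also $\operatorname{trace}X\ge\sum_kb_k$ and $G=\frac12\sum_k\log(4b_k/3)$.

The quadratic form equals $\sum_kb_k(x_k-t_k)^2$, where $t_k$ depends only on $x_1,\dots,x_{k-1}$. Summing over $x_p,\dots,x_1$ in that order gives $Z\le\prod_k\zeta(b_k)$, where
$$\zeta(b):=\max_t\big\{e^{-b(1-t)^2/2}+e^{-b(1+t)^2/2}\big\}.$$
From this formula, $\log\zeta$ is convex and nonincreasing. Substituting $u=bt$ shows that
$$\log\zeta(b)=\log2-\tfrac b2+\psi(b),\qquad\psi(b):=\max_u\Big\{\log\cosh u-\frac{u^2}{2b}\Big\}.$$
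In particular $\psi$ is convex. By (16), $g(\hat\theta)\ge\sum_k\chi(b_k)$, where
$$\chi(b):=\log2-\tfrac12+\tfrac b6-\log\zeta(b)=\tfrac{2b}3-\tfrac12-\psi(b).$$
It remains to prove that $\chi(b)\ge\frac{15}{32}\log(4b/3)$ for $b\ge\frac34$.

We have $\psi(b)=0$ for $b\le1$, because $\log\cosh u\le u^2/2$. For $b=2$, the positive maximizer solves $u=2\tanh u$. It exceeds $1.9$, since $2\tanh1.9>1.9$ and $\tanh(u)/u$ is decreasing. At this point,
$$\psi(2)=u-\tfrac{u^2}4-\log2+\log(1+e^{-2u})\le1-\log2+e^{-3.8}<\tfrac13 .$$
There are now three cases.

- For $\frac34\le b\le1$, we have $\chi(b)=\frac12(\frac{4b}3-1)\ge\frac12\log\frac{4b}3\ge0$.

- For $1\le b\le2$, convexity gives $\psi(b)\le(b-1)/3$, so $\chi(b)\ge\frac b3-\frac16$. The function $\frac b3-\frac16-\frac{15}{32}\log\frac{4b}3$ is smallest at $b=\frac{45}{32}$. Its value there is $\frac{15}{32}(1-\log\frac{15}8)-\frac16>0.007$.

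- For $b\ge2$, the inequality $\frac b3-1\ge\log\frac b3$ gives $\chi(b)\ge\frac12\log\frac{4b}3-\log\zeta(2)$. Here $\log\zeta(2)<\log2-\frac23<0.027$, while $\frac1{32}\log\frac{4b}3\ge\frac1{32}\log\frac83>0.030$. ∎

### B.4 Completing the proofs

**Proof of Theorem 4.** The first inequality is Lemma 12. For the second, let $\Delta=\operatorname{diag}(1,\frac43,\dots,\frac43)$ and
$$V=\Delta^{-1/2}\begin{pmatrix}1&\bar\mu^T\\ \bar\mu&\hat\Gamma+\bar\mu\bar\mu^T\end{pmatrix}\Delta^{-1/2}.$$
Since $S_{kk}+\bar\mu_k^2=1$, this is a correlation matrix, and $G=-\frac12\log\det V$.

Let $T$ be as in Lemma 11. The constraints in (4) give $|M_{kj}|-\lambda\le T_{kj}$ for $1\le k<j$. Also $|M_{0k}|=\sqrt{4/3}\,|V_{0k}|$ and $|M_{0k}|\le1$, so $|M_{0k}|\le T_{0k}$. Therefore
$$g(\theta)-f(\theta)=\langle\theta,M\rangle-\lambda\|\theta\|_1-a(|\theta|)\le\langle|\theta|,T\rangle-a(|\theta|)\le\Phi(T)\le\tfrac{15}4G .$$
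∎

**Proof of Corollary 5.** The preceding proofs use only that $M$ is the moment matrix of a distribution on $\{-1,1\}^p$. Take this distribution to be $P_\theta$, and take $\lambda=0$. Then $\hat\Gamma=\Sigma+\frac13I$, and $g(\theta)=p\log2-H$ is the maximum of $g$. Both inequalities follow from (8). ∎

**Proof of Corollary 6.** Balancing leaves the pairwise moments unchanged and makes the fields of $\hat\theta$ zero. By Hoeffding's inequality and a union bound, all pairwise moments lie within $\lambda$ of their expectations with probability at least $1-p^2e^{-n\lambda^2/2}=1-\alpha$. On this event, every $\theta$ without fields satisfies
$$g_P(\theta)-2\lambda\|\theta\|_1\le g(\theta)\le g_P(\theta).$$
Apply the right inequality to $\hat\theta$, then Theorem 4, then the left inequality to the competitor. ∎

## Appendix C. Proof of the limits of the guarantee

Both distributions below are sign-symmetric and have rational probabilities. They are therefore empirical distributions of balanced data sets.

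**Proof of Theorem 7(a).** Choose a small $\delta>0$ such that $\lambda+\delta$ is rational and less than one. With probability $\lambda+\delta$, let all variables equal one fair sign. Otherwise let them be independent fair signs. Then $S_{kj}=\lambda+\delta$ for $k\ne j$.

Put $d=\frac43-\delta$. The matrix $dI+\delta\mathbf 1\mathbf 1^T$ has every off-diagonal entry at its lower limit in (4), and its inverse is negative off the diagonal. It therefore equals $\hat\Gamma$, and
$$0<\hat\theta_{kj}=\frac{\delta}{d(d+p\delta)}\le\frac1{pd}.$$
Since $a\ge0$ by Jensen's inequality, $g(\hat\theta)\le\delta(p-1)/(2d)$.

Now take $\theta_{kj}=\beta/p$ with $0<\beta<1$ and no fields. Theorem 3(a) gives $a(\theta)\le-\frac12\log(1-\beta)$, so
$$g(\theta)\ge\tfrac12\beta\delta(p-1)+\tfrac12\log(1-\beta).$$
Thus $\limsup_{p\to\infty}g(\hat\theta)/g(\theta)\le1/(\beta d)$. This bound tends to $3/4$ as $\beta\to1$ and $\delta\to0$. ∎

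**Proof of Theorem 7(b).** Let $x_1$ be a fair sign. Independently of $x_1$, let $x_2$ differ from it with probability $4\lambda$. Given these, let the other $q=p-2$ variables be independent, each with mean $(x_1-x_2)/4$. For distinct $k,l\ge3$,
$$S_{12}=1-8\lambda,\qquad S_{1k}=-S_{2k}=2\lambda,\qquad S_{kl}=\lambda .$$

Put $\beta=\lambda/(\frac13+9\lambda)\le3\lambda$ and $d=\frac43-2\lambda\beta\ge1$. Consider the matrix $\Gamma$ with diagonal $\frac43$ and
$$\Gamma_{12}=1-9\lambda,\qquad\Gamma_{1k}=-\Gamma_{2k}=\lambda,\qquad\Gamma_{kl}=2\lambda\beta .$$
It is the covariance of a Gaussian vector $y$ in which each $y_k$, $k\ge3$, equals $\beta(y_1-y_2)$ plus independent noise of variance $d$. It is therefore positive definite, and it is feasible for (4). Its inverse $X$ satisfies
$$X_{12}<0,\qquad X_{1k}=-X_{2k}=-\beta/d,\qquad X_{kl}=0 .$$
These signs verify the optimality conditions, so $\Gamma=\hat\Gamma$.

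Restricting (1) to the event $x_1=x_2$ gives $a(\hat\theta)\ge\hat\theta_{12}-\log2$. Hence
$$g(\hat\theta)=(1-9\lambda)\hat\theta_{12}+2q\lambda\beta/d-a(\hat\theta)\le6q\lambda^2+\log2 .$$

For the competitor, let $s=\frac29$ and take
$$\theta_{1k}=-\theta_{2k}=\tfrac s2\quad(k\ge3),\qquad\theta_{12}=J:=\tfrac q2\log\cosh s,$$
with all other entries zero. Deleting the edge $\{1,2\}$ leaves an unfrustrated model. We have $e^{a(\theta)}=\frac12e^J+\frac12e^{-J}\cosh^qs=e^J$, and so
$$g(\theta)=q\lambda s-9\lambda J\ge q\lambda\big(s-\tfrac94s^2\big)=\tfrac19q\lambda .$$
Thus $\limsup_{q\to\infty}g(\hat\theta)/g(\theta)\le54\lambda$. ∎
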